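# Finding Authorities by Thresholding Can Be Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Borodin, Roberts, Rosenthal and Tsaparas proposed three threshold variants of Kleinberg's algorithm, in which a page ignores its weaker neighbors. We show that, in exact arithmetic and on suitable unweighted graphs, these algorithms simulate arbitrary counter machines. This holds for Hub-Threshold, and for Authority-Threshold and Full-Threshold with any fixed parameter $K\ge2$. In these cases, no terminating procedure predicts the limiting ranking asymptotically better, in the worst case, than a random shuffle. For Hub-Threshold and Full-Threshold ($K\ge 2$), convergence is undecidable, and no computable weighting improves on the trivial worst-case $L_1$ distance of 2 from the limit. In contrast, Authority-Threshold always converges, and its weights can be approximated to any accuracy.

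**Keywords:** link analysis, hubs, authorities, Kleinberg's algorithm, threshold, rank similarity, undecidability.

## 1 Introduction

Kleinberg's algorithm [7] ranks web pages by passing weights back and forth between hubs and authorities. To reduce its tendency to drift off topic, Borodin, Roberts, Rosenthal and Tsaparas [3] suggested that an authority should ignore its below-average hubs (Hub-Threshold), that a hub should count only its $K$ best authorities (Authority-Threshold), or both (Full-Threshold). They also defined similarity and rank similarity of ranking algorithms, and asked which algorithms are related in these ways.

The dissimilarity results in [3, 4, 9] each separate two particular algorithms. We separate the threshold algorithms from *every* terminating procedure, by the largest possible margin. Let $K\ge2$. Any procedure that lists the pages in order, even a randomized one, gets almost half of all pairs wrong on some graphs (Theorem 1). For Hub-Threshold and Full-Threshold, any computable weighting misplaces almost all of the $L_1$ weight on some graphs (Theorem 2), and convergence is undecidable (Theorem 3). Authority-Threshold and Full-Threshold can display almost the reverse of their final ranking for longer than any computable function of the number of pages (Theorem 4).

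We also show that Authority-Threshold always converges, to weights that can be approximated (Theorem 5). This gives the following classification.

| Algorithm | Always converges | Weights approximable | Ranking computable |
|---|---|---|---|
| Kleinberg; Authority-Threshold, $K=1$ (known) | yes | yes | yes |
| Authority-Threshold, $K\ge2$ | yes | yes | no |
| Hub-Threshold; Full-Threshold, $K\ge2$ | no | no | no |

The lower bounds concern exact arithmetic and worst-case graphs, with no bound on the degrees. The graphs are simple and unweighted, and the algorithms start from the usual all-ones vector.

## 2 Previous Algorithms and Results

### 2.1 Kleinberg's Algorithm

Let $G$ be a directed graph with $N$ nodes and at least one link. Write $B(j)$ for the set of nodes that point to $j$, and $F(i)$ for the set of nodes to which $i$ points. All hub weights start at 1. Iteration $t\ge1$ computes

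$$a_j(t)=\sum_{i\in B(j)}h_i(t-1),\qquad h_i(t)=\sum_{j\in F(i)}a_j(t).$$

For this algorithm and its variants, normalization only rescales the vectors, so we omit it. An algorithm $A$ *converges* on $G$ if $a(t)/\|a(t)\|_1$ has a limit, which we denote by $A(G)$.

The *authority graph* joins two nodes of positive in-degree when some hub points to both. If it is connected, then $G$ is *authority connected*.

Kleinberg's algorithm converges to a vector of computable algebraic numbers, so its ranking can be determined exactly. Peserico and Pretto [12, 13] proved that it can need exponentially many iterations to converge in rank, and also gave explicit upper bounds. These are the closest earlier lower bounds that we know of. Lempel and Moran [9] proved rank dissimilarity results on authority connected graphs, and Donato et al. [6] studied similarity on random graphs.

### 2.2 The Threshold Algorithms

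The three algorithms of [3] alter the sums above.

- **Hub-Threshold** ($\mathrm{HT}$). The first sum includes only the hubs whose weight is at least the average over $B(j)$.
- **Authority-Threshold** ($\mathrm{AT}_K$). The second sum includes only its $K$ largest terms, or all terms if there are fewer than $K$. As in [4, 17], the top $K$ are taken within $F(i)$.
- **Full-Threshold** ($\mathrm{FT}_K$). Both changes are made.

Tsaparas [17] proved that $\mathrm{AT}_1$, also called MAX, converges, and characterized its limit. When $K$ is at least the largest out-degree, $\mathrm{AT}_K$ is Kleinberg's algorithm.

### 2.3 Computation by Piecewise Linear Maps

General piecewise linear maps can simulate Turing machines [8, 15], as can Chazelle's influence systems [5]. Lemma 2 below is a version of this standard fact. Monotone convex maps, such as one iteration of $\mathrm{AT}_K$, also arise in value iteration. In that setting, Balaji et al. [2] proved a finite-horizon problem EXPTIME-complete, and Varonka and Watanabe [18] found decidable cases of reachability.

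We borrow two ideas. Signed numbers are stored as deviations from a large common offset, as in [2]. Symmetric connections are made nearly one-way by separating scales, as in work on Hopfield networks [11].

Nearly one-way is not enough here. Every link carries weight in both directions, and our signals become exponentially small relative to the offset. The feedback must therefore be cancelled *exactly*, using only unweighted links and a fixed starting vector. This is the purpose of Lemma 3 and of the two constructions based on it.

## 3 Counter Machines and Link Graphs

### 3.1 Machines and Programs

A *machine* has finitely many states and finitely many counters, initially zero. It has $m$ halting states, numbered $1,\dots,m$, in which it stays forever once it arrives. In any other state, it either increments a counter and moves on, or branches on whether a counter is zero, decrementing it if it is not. The start state is not a halting state. Let $q_s(t)$ be 1 if the machine is in state $s$ at step $t\ge1$, and 0 otherwise.

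**Lemma 1** *Let $\varphi$ be a computable function from machines with $m$ halting states to $\{1,\dots,m\}$. Then some machine $\mu$ halts in state $\varphi(\mu)$.*

**Proof:** From an index $e$ one can construct a machine $\mu_e$ that evaluates the $e$-th partial recursive function at 0, and halts in state $k$ if the result is $k\in\{1,\dots,m\}$ [10]. By Kleene's recursion theorem [14], for some $e$ the $e$-th function is the constant $\varphi(\mu_e)$. □

**Definition 1** *A program of dimension $n$ is a rational $n\times n$ matrix $W$ together with a rational vector $X(1)$. Its run is $X(t+1)=W|X(t)|$, where absolute values are taken entrywise.*

**Lemma 2** *From a machine one can compute a program whose run has no zero entries, and in which the constant 1 and each $q_s(t)$ are fixed rational linear functions of $X(t)$.*

**Proof:** Let the vector $z$ consist of the constant 1, the $q_s$, and the counters. If state $s$ tests a counter with value $c$, then $e_s=(q_s-c+|q_s-c|)/2$ is the indicator of its zero branch, and $q_s-e_s$ is the indicator of its other branch. The next value of $z$ is linear in $z$ and these indicators. Since $z\ge0$, it is therefore linear in the numbers $|\ell|$, where $\ell$ ranges over the coordinates of $z$ and the differences $q_s-c$.

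Let $X$ consist of 1 and all the numbers $2\ell-1$ and $4\ell-1$. These are odd integers, and $X$ and $z$ are linear functions of each other. Every integer $\ell$ satisfies $2|\ell|=|4\ell-1|-|2\ell-1|$. Hence the next value of $X$ is linear in $|X|$. □

We may append *outputs* to this program. An output is a coordinate equal to a chosen rational linear combination of 1 and the $q_s(t)$. Its row of $W$ is the corresponding combination of existing rows, and its column is zero. Outputs are allowed to vanish.

### 3.2 Blueprints and Exact Cancellation

Our graphs are bipartite, and we call the two sides *cells* and *gates*. A gate applies a threshold rule to its neighbors, while a cell adds up the weights of its neighbors.

**Definition 2** *A blueprint consists of cell classes $c$ with positive integer sizes $n_c$, gate classes $g$ with positive rational rates $r_g$, and non-negative integers $s_{gc}$.*

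Let $D$ be a positive integer such that every $Dr_g/n_c$ is an integer, and let $Z=\max s_{gc}$. Create $Zn_c$ cells of class $c$ and $ZDr_g$ gates of class $g$. For each pair $g,c$, go through the gates of class $g$, joining each to the next $s_{gc}$ cells of class $c$ in cyclic order.

The resulting graph is simple, and each cell of class $c$ has $Dr_gs_{gc}/n_c$ neighbors of class $g$. Thus, if gates of class $g$ have weight $v_g$, each cell of class $c$ receives

$$D\sum_g r_g\frac{s_{gc}}{n_c}\,v_g. \tag{1}$$

We will *aim* a gate class $g$ at one cell class $c(g)$. Its contribution to the other classes is the unwanted feedback.

**Lemma 3** *Fix the classes, their aims, and vectors $v_g,\tau_c\in\mathbb Q^d$. Let $n_c$ and $s_{gc}$ depend on an integer $M$, with $s_{g,c(g)}>0$. Suppose that:*

1. *for each $c$, the vectors $v_g$ with $c(g)=c$ span $\mathbb Q^d$, and $\tau_c=\sum_{c(g)=c}\rho_g^*v_g$ with positive rationals $\rho^*_g$;*
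2. *for $c\neq c(g)$, the ratio $\theta_{gc}=(s_{gc}/n_c)\big/(s_{g,c(g)}/n_{c(g)})$ tends to 0 as $M\to\infty$.*

*Let $\tau_c(M)$ be rational vectors tending to $\tau_c$. Then for all large $M$ there are positive rational rates such that*

$$\sum_g r_g\frac{s_{gc}}{n_c}\,v_g=\tau_c(M)\quad\text{for every }c,$$

*and $\rho_g=r_gs_{g,c(g)}/n_{c(g)}$ tends to $\rho_g^*$.*

**Proof:** The equations read $\Lambda_M\rho=\tau(M)$, where $(\Lambda_M\rho)_c=\sum_g\theta_{gc}\rho_gv_g$ and $\theta_{g,c(g)}=1$. By the hypotheses, $\Lambda_M$ tends to a surjective rational map $\Lambda$ with $\Lambda\rho^*=\tau$. Let $J$ be a rational right inverse of $\Lambda$. Then $\Lambda_MJ$ tends to the identity, so for large $M$

$$\rho=\rho^*+J(\Lambda_MJ)^{-1}\big(\tau(M)-\Lambda_M\rho^*\big)$$

is a rational solution. It tends to $\rho^*$, and so is eventually positive. □

Whenever we take a parameter "small enough" or "large enough" below, the requirement is a decidable condition on finitely many rationals. All of our graphs can therefore be constructed effectively. For a matrix $W$, we write $\|W\|_\infty$ for the largest absolute row sum.

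## 4 The Authority-Threshold and Full-Threshold Algorithms

### 4.1 Simulating a Program

Fix $K\ge2$ and a program of dimension $n$. Put $\beta=3K-\frac32$ and $\eta=\frac1{4n}$. Let $\epsilon>0$ be rational, with $\epsilon\|X(1)\|_\infty\le\frac1{4K}$ and $\epsilon\|W\|_\infty\le1$. Define

$$x(t)=\epsilon^tX(t),\qquad \sigma(1)=1,\qquad \sigma(t+1)=\beta\sigma(t)+\eta\|x(t)\|_1 .$$

Then $\|x(t)\|_\infty\le\frac1{4K}$ for all $t$, and $\sigma(t)/\beta^{t-1}$ is non-decreasing with limit

$$\sigma^*=1+\eta\sum_{t\ge1}(\epsilon/\beta)^t\|X(t)\|_1\le1.01 . \tag{2}$$

**Proposition 1** *For every small enough rational $\epsilon>0$ there is an integer $D_0$ with the following property. For every positive multiple $D$ of $D_0$, one can construct an authority connected graph whose authorities form classes $H_i^\pm$, $C$, $L_i^\pm$ ($1\le i\le n$), with respective $\mathrm{AT}_K$ weights*

$$D^t\big(3\sigma(t)\pm x_i(t)\big),\qquad 2D^t\sigma(t),\qquad D^t\big(\sigma(t)\pm2Kx_i(t)\big) \tag{3}$$

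*at every iteration $t\ge1$.*

**Proof:** The cells are the authorities and the gates are the hubs. The $H$ classes have size 1, and the other cell classes have size $M$. Under (3), every $H$ class outweighs $C$, which outweighs every $L$ class.

The table lists the gate classes. There is one for every target, and for every $j$ and sign that appear in the row. Here $e=\pm1$, and an entry such as $K\cdot C$ means $K$ links to class $C$. The last column is the hub's weight under (3), divided by $D^t$, with $y_j$ standing for $|x_j|$.

| | Aimed at | Links | Weight |
|---|---|---|---|
| (a) | $H_i^e$ | $(K-1)\cdot H_i^e,\ C$ | $(3K-1)\sigma+(K-1)ex_i$ |
| (b) | $H_i^e$ | $(K-1)\cdot H_i^e,\ L_j^\pm$ | $(3K-2)\sigma+(K-1)ex_i\pm2Kx_j$ |
| (c) | $H_i^e$ | $(K-1)\cdot H_i^e,\ L_j^+,\ L_j^-$ | $(3K-2)\sigma+(K-1)ex_i+2Ky_j$ |
| (d) | $c\in\{C,L_i^\pm\}$ | $M^2\cdot c,\ K\cdot C$ | $2K\sigma$ |
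| (e) | $c\in\{C,L_i^\pm\}$ | $M^2\cdot c,\ K\cdot H_j^\pm$ | $K(3\sigma\pm x_j)$ |
| (f) | $c\in\{C,L_i^\pm\}$ | $M^2\cdot c,\ K\cdot H_j^+,\ K\cdot H_j^-$ | $K(3\sigma+y_j)$ |

Every feedback ratio $\theta_{gc}$ is at most $K/M$, so condition 2 of Lemma 3 holds.

Now regard $\sigma$, the $x_j$, the $y_j$, and one further symbol $\iota$ as a basis of $\mathbb Q^{2n+2}$. Let $v_g$ be $\iota$ plus the last column. The symbol $\iota$ counts links, and will set the initial condition. For each target, differences of its vectors $v_g$ yield in turn the $x_j$, the $y_j$, and $\sigma$. Any one of the vectors then yields $\iota$, so they span.

For each target, the vector $\tau_0=\iota+\beta\sigma+\eta\sum_jy_j$ is a combination of these $v_g$ with all coefficients positive, as follows.

- For $H_i^e$, give coefficient $\frac12$ to (a) and $\frac{\eta}{2K}$ to each class (c). Divide $\frac3{8K}$ equally among the classes (b), and give a further $\frac{K-1}{2K}$ to the one that uses $L_i^{-e}$. This last term cancels $(K-1)ex_i$.
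- For the other targets, give $\frac3{2K}$ to (d) and $\frac\eta K$ to each class (f). Divide $1-\frac7{4K}>0$ equally among the classes (e).

Put $\xi_i=X_i(1)\,\iota+\sum_jW_{ij}y_j$, and

$$\tau_{H_i^\pm}=3\tau_0\pm\epsilon\xi_i,\qquad \tau_C=2\tau_0,\qquad \tau_{L_i^\pm}=\tau_0\pm2K\epsilon\xi_i .$$

Since each family spans, these are still positive rational combinations when $\epsilon$ is small. Apply Lemma 3 with $\tau_c(M)=\tau_c$, and build the graph of the resulting blueprint.

We prove (3) by induction. At iteration 1, the weight of an authority is its in-degree. By (1), this is $D$ times the coefficient of $\iota$ in $\tau_c$, which agrees with (3). If (3) holds at iteration $t$, then by (1) the next weight of class $c$ is $D^{t+1}\tau_c$, evaluated at $\iota=0$, $\sigma=\sigma(t)$, $y=|x(t)|$. Since $x(t+1)=\epsilon W|x(t)|$, this is (3) at iteration $t+1$.

Finally, keep one connected component of the bipartite graph, which changes none of its weights. Each node has a neighbor in every class adjacent to its own, and the adjacency graph of the classes is connected. The component therefore contains every class. □

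### 4.2 Reading the Result

Call a hub of type (e) a *$(j,\pm)$-tap*. Its weight is $KD^t(3\sigma(t)\pm x_j(t))$. Each authority of class $C$ has a number of taps of each kind proportional to $D$, so we can make taps as numerous as we wish.

Let $u(t)=D^t\beta^{t-1}$. By (2) and (3), all authority weights lie between $u(t)/2$ and $4u(t)$, and those of the $H$ classes exceed $2u(t)$.

**Lemma 4** *Take a disjoint union of graphs from Proposition 1 with the same $K$ and $D$. Add any number of new authorities, called probes, each pointed to by at most $D$ taps and by nothing else.*

1. *The $\mathrm{AT}_K$ weights of the original nodes are unchanged.*
2. *Suppose also that each original authority of in-degree $d$ is given $8Kd$ private hubs, which point only to it. Then, at every iteration $t\ge1$, the $\mathrm{FT}_K$ weights of the original nodes are $8K+1$ times the weights in part 1.*

**Proof:** At iteration 1, a probe has weight at most $D=u(1)$. If the original weights are unchanged through iteration $t$, then the next weight of a probe is at most $4KDu(t)\le2u(t+1)$, because $\beta\ge2K$. Each tap already points to $K$ heavier authorities, so it ignores the probes. This proves part 1.

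For part 2, put $u'=(8K+1)u$. At iteration 1 all hubs are tied, so all are counted, and the claim holds. Suppose it holds at some iteration, and consider an original authority of weight $a$. Its private hubs have weight $a$. Each of its original hubs points to at least one other original authority. As $K\ge2$, such a hub has weight between $a+u'/2$ and $4Ku'$.

The average hub weight therefore exceeds $a$, and is at most
$$a+\frac{4Ku'}{8K+1}<a+\frac{u'}2.$$
So exactly the original hubs are counted. A probe receives at most the sum of its taps, and is ignored as in part 1. □

When we run $\mathrm{FT}_K$ on these graphs, the private hubs are always included.

## 5 The Hub-Threshold Algorithm

### 5.1 An Intermediate System

Take a program from Lemma 2 with one appended output $X_n$, so that only this last coordinate can vanish. In this section, put $\eta=\frac2{2n+1}$. Let $\epsilon\le\frac1{11}$ be a positive rational with $\epsilon\|X(1)\|_\infty\le\frac1{10}$ and $\epsilon\|W\|_\infty\le\frac12$.

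Starting from $\sigma(1)=1$, $x(1)=\epsilon X(1)$ and $y(1)=\epsilon|X(1)|$, iterate

$$\sigma'=\sigma+\eta\sum_jy_j,\qquad x'=\epsilon Wy,\qquad y_i'=\begin{cases}\epsilon|x_i|&\text{if }x_i\ne0,\\ \epsilon(\sigma+y_i)&\text{if }x_i=0.\end{cases}$$

By induction, $\sigma$ is non-decreasing, $|x_i|\le\sigma/10$, and $0\le y_i\le\sigma/10$. Since the last column of $W$ is zero, induction also gives

$$x(t)=\epsilon^tX(\lfloor t/2\rfloor+1),\qquad y_i(t)=\epsilon^t|X_i(\lceil t/2\rceil)|\quad(i<n). \tag{4}$$

These quantities are $O(2^{-t})$. If the output never vanishes, then (4) holds for $y_n$ as well.

Change coordinates to $w_0=\sigma$ and $w_{i\pm}=\sigma+y_i\pm x_i$. All $2n+1$ coordinates lie in $[0.9\sigma,1.2\sigma]$, and their mean is $\sigma'$. Let $\chi_i$ be the larger of $w_{i+}$ and $w_{i-}$ if they differ, and their sum if they are equal. This is what the Hub-Threshold rule returns on these two numbers. In both cases $y_i'=\epsilon(\chi_i-\sigma-y_i)$. Hence

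$$w_0'=(Pw)_0,\qquad w_{i\pm}'=(Pw)_{i\pm}+\epsilon\chi_i \tag{5}$$

for a rational matrix $P$ whose entries all tend to $1/(2n+1)$ as $\epsilon\to0$. We take $\epsilon$ small enough that all entries are positive.

### 5.2 Simulating the System

**Proposition 2** *For every $\delta>0$, one can construct a graph, positive integers $D,\Delta$, and a rational $\kappa>0$ with the following properties.*

1. *At iteration $t$ of $\mathrm{HT}$, the hubs of each class $c$ have weight $\kappa\Delta D^t\lambda_cw_{\alpha(c)}(t)$, for a fixed level $\lambda_c\in\{1,2,4\}$ and a fixed index $\alpha(c)$. Every index occurs.*
2. *At least a $1-\delta$ fraction of the nodes are "plain" authorities. Each has weight $2\kappa\Delta D^tw_\gamma(t)$ at iteration $t+1$, for some fixed index $\gamma$.*

*For finitely many programs of the same dimension, the same $\epsilon,\kappa,\Delta,D$ can be used.*

**Proof:** This time the cells are the hubs and the gates are the authorities. For each index $\alpha$ of $w$, there is a cell class $T_\alpha$ of level 4 and size 1, and a class $S_\alpha$ of level 2 and size $M^2$. There is also a class $U$ of index 0, level 1 and size $M^4$. Omitting the common factor, the intended weights of $T_\alpha$ lie in $[3.6\sigma,4.8\sigma]$, those of $S_\alpha$ lie in $[1.8\sigma,2.4\sigma]$, and that of $U$ is $\sigma$.

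Every authority has in-degree $\Delta=2M^3$. Let $Q\ge2$ be an integer, chosen below. For each target, each index $\gamma$, and each $q\in\{1,Q\}$, use the following gate class.

| Aimed at | In-links | Weight |
|---|---|---|
| $T_\alpha$ | $T_\alpha,\ q\cdot S_\gamma,\ (\Delta-1-q)\cdot U$ | $4w_\alpha+2qw_\gamma$ |
| $S_\alpha$ | $q\cdot T_\gamma,\ (\Delta-q)\cdot S_\alpha$ | $4qw_\gamma$ |
| $U$ | $q\cdot S_\gamma,\ (\Delta-q)\cdot U$ | $2qw_\gamma$ |

In the first row, the average hub weight lies strictly between $\sigma$ and $1.8\sigma$ once $\Delta>5(Q+1)$. In the other rows there are two distinct hub weights, and only the larger is counted. This justifies the last column. All feedback ratios are $O(1/M)$.

For each $i$, we add two *comparator* classes with prescribed rates.

- The first has in-links $M^3\cdot T_{i+},\ M^3\cdot T_{i-}$ and rate $\epsilon/M^6$. Its weight is $4M^3\chi_i$.
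- The second has in-links $M^3\cdot S_{i+},\ M^3\cdot S_{i-}$ and rate $\epsilon/M^4$. Its weight is $2M^3\chi_i$.

By (1), the comparators give a cell of index $i\pm$ the weight $D\lambda_c\epsilon\chi_i$, as (5) requires. They add $D\epsilon/M^3$ to its degree.

We apply Lemma 3 to the classes in the table. Work in the space with basis $\iota$ and the $w_\gamma$, and let $v_g$ be $\iota$ plus the last column. The vectors aimed at $c$ have the form $\iota+\psi_c+b_cqw_\gamma$. Here $b_c\in\{2,4\}$, and $\psi_c$ is $4w_\alpha$ for $c=T_\alpha$ and zero otherwise. Since $q$ takes two values, these vectors span. Set

$$k_c=\kappa\lambda_cw_{\alpha(c)}(1),\qquad \tau_c=k_c\,\iota+\lambda_c(Pw)_{\alpha(c)}.$$

Write $\tau_c-k_c(\iota+\psi_c)=\sum_\gamma p_{c\gamma}w_\gamma$ and $p_c=\sum_\gamma p_{c\gamma}$. Because $P$ is positive, we can fix $\kappa$ so small that every $p_{c\gamma}$ is positive and every $\bar q_c=p_c/(b_ck_c)$ exceeds 1. For $Q>\max_c\bar q_c$, give the classes $(\gamma,1)$ and $(\gamma,Q)$ aimed at $c$ the coefficients

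$$\frac{k_cp_{c\gamma}}{p_c}\cdot\frac{Q-\bar q_c}{Q-1}\qquad\text{and}\qquad\frac{k_cp_{c\gamma}}{p_c}\cdot\frac{\bar q_c-1}{Q-1}.$$

These are positive, and the resulting combination is $\tau_c$. To allow for the comparators' links, let $\tau_c(M)=\tau_c-\epsilon M^{-3}\iota$ when $\alpha(c)\ne0$, and $\tau_c(M)=\tau_c$ otherwise. Lemma 3 now supplies the rates.

A hub of class $c$ has out-degree exactly $Dk_c$. At iteration 1 every authority has weight $\Delta$, so part 1 holds for $t=1$. Equations (1) and (5) carry it from $t$ to $t+1$.

The plain authorities are those aimed at $U$ with $q=1$. The rates of the classes aimed at $U$ are asymptotic to $\rho_g^*M/2$, while all other rates are bounded. As $M\to\infty$, the fraction of authorities that are plain therefore tends to $(Q-\bar q_U)/(Q-1)$. The number of authorities is proportional to $D$, and the number of hubs does not depend on $D$. Taking $Q$, then $M$, then $D$ large proves part 2.

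For several programs, choose each parameter in turn to meet all of their requirements. □

**Lemma 5** *On the graph of Proposition 2, $\mathrm{HT}$ behaves as follows.*

1. *If the output never vanishes, then $a(t)/D^t$ has a nonzero limit, and every $w_\gamma(t)$ tends to*
$$\sigma^*=1+\eta\sum_{t\ge1}\epsilon^t\|X(\lceil t/2\rceil)\|_1. \tag{6}$$
2. *If the output is eventually always zero, then $a(t)/(\omega D)^t$ has a nonzero limit for some $\omega>1$.*
3. *If the output is zero infinitely often and nonzero infinitely often, then $\mathrm{HT}$ does not converge.*

**Proof:** The weight of each authority at iteration $t+1$ is $D^t$ times a fixed, nonzero, non-negative combination of the $w_\gamma(t)$ and $\chi_i(t)$. In case 1, all of these tend to $\sigma^*$ by (4).

In case 2, for large $t$ the pair $(\sigma,y_n)$ is multiplied at each step by

$$E=\begin{pmatrix}1&\eta\\ \epsilon&\epsilon\end{pmatrix},$$

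and a non-negative term of size $O(2^{-t})$ is added. The Perron root $\omega$ of $E$ exceeds 1, and $E^t/\omega^t$ tends to a positive matrix. The added terms are summable, so $(\sigma,y_n)/\omega^t$ has a positive limit. The other variables tend to zero. Since $\chi_i=\sigma+y_i+|x_i|$ for $i<n$, and eventually $\chi_n=2(\sigma+y_n)$, the claim follows.

In case 3, the ratio $w_{n+}(t+1)/w_0(t+1)$ tends to 1 along the times with $x_n(t)\ne0$. It is at least $1+\epsilon/2-o(1)$ along the other times. So the ratio of some two hub weights does not converge.

Suppose that the normalized authority vector converged. Hub weights are sums of authority weights, so under the same normalization they would have limits, not all zero. They stay within a factor 5 of one another, so all these limits would be positive, and all ratios would converge. This is a contradiction. □

## 6 Theoretical Consequences

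### 6.1 Rank Similarity

The ranking distance of [3] is

$$d_r(v,w)=\frac1N\,\big|\{(i,j):v_i<v_j\text{ and }w_i>w_j\}\big|.$$

It is at most $(N-1)/2$, and rank similarity means a worst-case distance of $o(N)$. A constant vector is at distance zero from every vector, so we ask a procedure to commit to an order.

**Definition 3** *A listing procedure is a randomized Turing machine that, on every graph and for every sequence of coin tosses, halts and assigns distinct weights to the nodes.*

A uniformly random order has expected distance at most $(N-1)/4$ from any vector. The constant in the next theorem is therefore best possible.

**Theorem 1** *Let $A$ be $\mathrm{HT}$, $\mathrm{AT}_K$ or $\mathrm{FT}_K$, where $K\ge2$. For every listing procedure $R$ and every $\delta>0$, there are arbitrarily large graphs $G$ on which $A$ converges and*

$$\mathbf E\;d_r\big(R(G),A(G)\big)\ge\left(\tfrac14-\delta\right)N.$$

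*For $\mathrm{AT}_K$ and $\mathrm{FT}_K$, the graphs can be taken authority connected.*

**Proof:** Fix integers $m\ge2$ and $N_0$. From a machine $\mu$ with two halting states, we construct a graph $G(\mu)$ on $N\ge N_0$ nodes on which $A$ converges. It has $m$ disjoint groups of equal size, covering at least $(1-1/m)N$ nodes. The limiting weight strictly increases with the group number if $\mu$ halts in state 1, and strictly decreases if $\mu$ halts in state 2.

*The construction for $\mathrm{AT}_K$ and $\mathrm{FT}_K$.* For $k=1,\dots,m$, append to the program of $\mu$ the three outputs

$$m+1-k,\qquad k,\qquad kq_1+(m+1-k)q_2 .$$

Apply Proposition 1 with common $\epsilon$ and $D\ge2$, obtaining graphs $G_1,\dots,G_m$. In each $G_k$, select a $+$ tap for the first output. Connect the graphs by $m-1$ probes, each pointed to by two consecutive selected taps. Group $k$ consists of $\nu$ further probes, pointed to only by the selected tap of $G_k$. Take $\nu$ large enough to meet the size requirements.

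By Lemma 4, at iteration $t+1$ the weight of group $k$ is a common factor times

$$3\sigma_k(t)+\epsilon^t(m+1-k). \tag{7}$$

The first two outputs have a sum that does not depend on $k$. Hence $\|X(t)\|_1$ depends on $k$ only through the third output. By (2), the limits $\sigma_k^*$ are ordered as required.

All authority weights divided by $u(t)$ converge. This includes the connecting probes under $\mathrm{FT}_K$. Indeed, by (7) their two taps are eventually unequal, whether or not $\mu$ halts, and they then receive the larger weight.

*The construction for $\mathrm{HT}$.* Use the single output $1+kq_1+(m+1-k)q_2$, which never vanishes. Apply Proposition 2 with common parameters, so that plain authorities make up at least a $1-1/m$ fraction of each $G_k$. Take disjoint copies of the $G_k$, in such numbers that every $k$ contributes equally many plain authorities and $N\ge N_0$. These authorities form the groups. Lemma 5(1) and (6) give convergence and the required order.

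*The diagonal argument.* At least $(1-1/m)^3N^2/2$ unordered pairs of nodes lie in two different groups. By König's lemma, the computation tree of $R$ on $G(\mu)$ is finite, so its output distribution is computable.

Let $\varphi(\mu)=1$ if, in expectation, $R$ puts the node of the lower-numbered group higher in at least half of these pairs. Otherwise let $\varphi(\mu)=2$. By Lemma 1, some $\mu$ halts in state $\varphi(\mu)$. On its graph, $R$ gets at least half of these pairs wrong in expectation. Thus $\mathbf E\,d_r\ge(1-1/m)^3N/4$, and it remains to take $m$ large. □

### 6.2 Similarity

For non-negative $L_1$ unit vectors, put

$$d_1^*(v,w)=\min_{\gamma_1,\gamma_2\ge1}\|\gamma_1v-\gamma_2w\|_1\le2.$$

Two $L_1$-normalized algorithms are similar in the sense of [3] if their worst-case distance is $o(1)$.

**Definition 4** *A map $R$ from graphs to non-negative $L_1$ unit vectors is approximable if some Turing machine computes $R(G)$ to any requested accuracy.*

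**Theorem 2** *Let $A$ be $\mathrm{HT}$ or $\mathrm{FT}_K$, where $K\ge2$. For every approximable $R$ and every $\delta>0$, there are arbitrarily large graphs $G$ on which $A$ converges and*
$$d_1^*(R(G),A(G))\ge2-\delta.$$
*For $\mathrm{FT}_K$, the graphs can be taken authority connected.*

**Proof:** Fix $m\ge4$ and $N_0$. From a machine with $m$ halting states, we construct a graph on at least $N_0$ nodes with $m$ disjoint groups. The algorithm converges on this graph. If the machine halts in state $k$, then group $k$ receives at least $1-1/m$ of the limiting weight.

For $\mathrm{HT}$, let $G_k$ be the graph of Proposition 2 for the output $1-q_k$, with a common large $D$. Take the disjoint union, with $G_k$ as group $k$. If the machine halts in state $k$, then Lemma 5(2) applies to $G_k$ and Lemma 5(1) to the others. So group $k$ receives all of the weight. If the machine does not halt, Lemma 5(1) applies throughout.

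For $\mathrm{FT}_K$, apply Proposition 1 once, with the $m$ outputs $1-2q_k$ and with $D$ large. Group $k$ consists of $\nu\ge N_0$ probes, each pointed to by one $+$ tap and $m^2$ of the $-$ taps for output $k$. When this output is 1, only the $+$ tap is counted. When it is $-1$, exactly the $-$ taps are counted.

Divide all weights by $(8K+1)u(t)$. A probe of group $k$ then tends to $3Km^2\sigma^*/(D\beta)$ if the machine halts in state $k$, and to $3K\sigma^*/(D\beta)$ otherwise. Each of the $N'$ original authorities has a limit of at most 4. Choose $\nu$ so that $3K\nu/(D\beta)\ge4N'$. If the machine halts in state $k$, the share of group $k$ is then at least $m^2/(m^2+m)\ge1-1/m$.

In either case, we can compute a group $\varphi(\mu)$ to which $R$ gives weight at most $2/m$. Take $\mu$ from Lemma 1. Summing separately inside and outside that group, for all $\gamma_1,\gamma_2\ge1$ we obtain

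$$\|\gamma_1R(G)-\gamma_2A(G)\|_1\ \ge\ \Big(\gamma_2\big(1-\tfrac1m\big)-\tfrac{2\gamma_1}m\Big)+\Big(\gamma_1\big(1-\tfrac2m\big)-\tfrac{\gamma_2}m\Big)\ \ge\ 2-\frac6m .$$

Taking $m$ large completes the proof. □

**Remark:** In Theorems 1 and 2, $A$ converges on the graph of every machine. The bounds therefore hold even if $R$ is required to terminate only on graphs where $A$ converges. In particular, they apply to running $A$ itself with any computable stopping rule that stops on those graphs.

### 6.3 Convergence

**Theorem 3** *For $\mathrm{HT}$, and for $\mathrm{FT}_K$ with any fixed $K\ge2$, it is undecidable whether the algorithm converges on a given graph.*

**Proof:** Given a machine with one halting state, replace that state by two states $s,s'$ that alternate forever.

For $\mathrm{HT}$, use the output $1-q_s$. By parts 1 and 3 of Lemma 5, the algorithm converges exactly when the original machine does not halt.

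For $\mathrm{FT}_K$, use the output $1-2q_s$, and attach one probe to one $+$ tap and two $-$ taps for it. If the original machine does not halt, all authority weights divided by $u(t)$ converge. If it halts, the ratio of the probe's weight to that of class $C$ has two positive limit points, one twice the other. □

**Theorem 4** *Let $A$ be $\mathrm{AT}_K$ or $\mathrm{FT}_K$, where $K\ge2$. For every computable $f:\mathbb N\to\mathbb N$ and every $\delta>0$, there are arbitrarily large authority connected graphs on which $A$ converges and*

$$d_r\big(a(t),A(G)\big)\ge\left(\tfrac12-\delta\right)N\qquad\text{for all }2\le t\le f(N).$$

**Proof:** Use the graphs $G(\mu)$ of Theorem 1, and write $N(\mu)$ for their sizes. Some machine halts in state 1, but only after step $f(N(\mu))$. Otherwise, halting in state 1 could be decided by running $\mu$ for that many steps.

For this machine, $\sigma_k(t)$ is independent of $k$ for $t\le f(N)$. By (7), the weights of the groups strictly decrease with $k$ at iterations $2,\dots,f(N)$. In the limit they strictly increase. So at least $(1-1/m)^3N^2/2$ pairs are reversed, and we take $m$ large. □

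We now show that Theorems 2 and 3 cannot be extended to Authority-Threshold. We use the following case of a theorem of Akian and Gaubert [1, Theorem 1.1].

Let $\Phi:\mathbb R^n\to\mathbb R^n$ be convex and monotone, and commute with the addition of constants. Suppose that $\Phi(z)=z+b\mathbf 1$ for some $z$ and $b$. The matrices in the subdifferential $\partial\Phi(z)$ are stochastic. The *critical graph* is the union of their transition graphs, each restricted to its closed irreducible classes. If every strongly connected component of the critical graph is aperiodic, then $\Phi^t(z')-tb\mathbf 1$ converges for every $z'$.

**Theorem 5** *For every $K\ge1$, $\mathrm{AT}_K$ converges on every graph, and it is approximable.*

**Proof:** First consider one component of the authority graph. There $a(1)>0$ and $a(t+1)=f(a(t))$, where

$$f(a)_j=\sum_{i\in B(j)}\ \max_{S}\ \sum_{l\in S}a_l ,$$

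and $S$ ranges over the subsets of $F(i)$ of size $\min(K,|F(i)|)$. The map $f$ is continuous, monotone and positively homogeneous. Also $f(a)_j\ge a_l$ whenever $j$ and $l$ share a hub, including when $j=l$. Brouwer's theorem on the simplex gives a nonzero $v\ge0$ with $f(v)=\lambda v$. Connectivity forces $v>0$.

Let $\Phi=\log\circ f\circ\exp$ and $z=\log v$. Each coordinate of $\Phi$ is a maximum of log-sum-exp functions, so it is convex. A *choice for $j$* selects, for each $i\in B(j)$, a set $S_i$ that attains the maximum at $v$. The gradient of the corresponding function has support $\bigcup_iS_i$. A matrix lies in $\partial\Phi(z)$ exactly when each row $j$ is a convex combination of the gradients of choices for $j$.

Let $j$ belong to a closed irreducible class $\mathcal C$ of such a matrix. Some row indexed by $\mathcal C$ is positive in column $j$. Hence some hub $i$ has a maximizing set $S$ with $j\in S\subseteq\mathcal C$. In particular, $i\in B(j)$.

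Take a choice that appears with positive coefficient in row $j$. All its sets lie in $\mathcal C$. Replace its set $S_i$ by $S$, and average the resulting gradient with row $j$. The new matrix is in $\partial\Phi(z)$, still has $\mathcal C$ as a closed irreducible class, and has a positive entry at $(j,j)$.

Thus every node of the critical graph has a loop. By the theorem above, $a(t)/\lambda^t$ tends to a positive vector, which is an eigenvector of $f$ by continuity. On the whole graph, the components with the largest $\lambda$ dominate, so the normalized weights converge.

For approximability, we use Tarski's decision procedure for the first-order theory of the reals [16]. On each component, monotonicity implies that $\lambda$ is the only eigenvalue with a positive eigenvector. It is therefore a computable algebraic number, and the dominant components can be identified. Given a rational $\delta\in(0,1)$, search for a $t$ such that

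$$\exists\,v>0:\qquad f(v)=\lambda v\quad\text{and}\quad(1-\delta)v\le a(t)/\lambda^t\le(1+\delta)v .$$

This is decidable for each $t$, and convergence guarantees that the search ends. By monotonicity and homogeneity, the inequalities persist at all later times. So $a(t)/\lambda^t$ gives every coordinate of the limit within a factor $(1+\delta)/(1-\delta)$. □

**Remark:** For Authority-Threshold, the restriction $K\ge2$ in Theorem 1 is necessary (see also [17]). Let $K=1$, and let $d$ be the largest in-degree in a component. The nodes of in-degree $d$ have weight $d^t$, and no node has more. With these coordinates held at 1, the map $f/d$ is a sup-norm contraction on the others. The limit of $a(t)/d^t$ is thus the unique solution of a rational piecewise linear system, and its order is decidable.

## 7 Summary

We have shown that a threshold on either side of Kleinberg's iteration can make it capable of arbitrary computation. For Hub-Threshold, and for the other two algorithms with $K\ge2$, the best worst-case ranking distance that a listing procedure can guarantee is asymptotically $N/4$, that of a random order. The two thresholds differ in their effect on the weights. Thresholding the authorities preserves convergence and approximability, while thresholding the hubs destroys both.

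Several questions remain. Our graphs have large degrees, and we do not know whether the results hold under a fixed degree bound. Our Hub-Threshold examples in Theorems 1 and 2 are disconnected. We have not treated Full-Threshold with $K=1$, or the median and near-maximum hub thresholds also suggested in [3]. Finally, the simulations rely on very small differences between weights, and for Authority-Threshold Theorem 5 shows that this is unavoidable. It would be useful to know whether a small random perturbation of the weights makes the limit of Hub-Threshold approximable.
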